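\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{On the Second Hypothesis of L. I. Rozonoer and the Relationship of Shocks with the Sublevel Sets of the Cost Functional}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We consider free-endpoint optimal control problems with a compact control domain, data of class $C^1$ in the state and the time, and dynamics of linear growth. No convexity is assumed, and the Hamiltonian may be nonsmooth. A shock is a point at which some supergradient of the value function violates the Hamilton-Jacobi-Bellman equation. We prove that the nonempty strict sublevel sets of the cost functional are $(k-1)$-connected under all initial data if and only if the set of shocks is empty or has codimension greater than $k$. We also give a sharp bound for the barriers of the cost functional in terms of the strength of the shocks. As a consequence, Rozonoer's second hypothesis, which is false as stated, holds up to closure: there are no shocks if and only if the Hamiltonian is a locally uniform limit of Hamiltonians of problems in the same class for which the maximum principle has exactly one relaxed solution under all initial data.

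\section{Introduction}

This paper concerns the following problem, for which L. I. Rozonoer \cite{R1,R} formulated three general hypotheses.

\vskip 2mm
\noindent{\bf OCP} {\it Given the initial data $z=(x^0,\tau)\in\R^n\times[t_0,T)$, minimize
\begin{equation}
J(z,u)=\int_\tau^TF(x(t),u(t),t)\,dt
\end{equation}
over the set $\cU(\tau)$ of measurable controls $u:[\tau,T]\to U$, where
\begin{equation}
\dot x=f(x,u,t),\qquad x(\tau)=x^0 .
\end{equation}}

One assumption is in force throughout the paper.
\begin{description}
\item[(A)] The set $U\subset\R^m$ is nonempty and compact. The functions $f$, $F$ and their first derivatives in $(x,t)$ are continuous on $\R^n\times U\times[t_0,T]$, and $\|f(x,u,t)\|\le M(1+\|x\|)$ for some constant $M$.
\end{description}
A terminal cost $g\in C^2$ is also covered, since it can be replaced by the running cost $\la g_x,f\ra$. The control Hamiltonian and the Hamiltonian are
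\begin{equation}
\sH(x,p,u,t)=\la p,f(x,u,t)\ra-F(x,u,t),\qquad H(x,p,t)=\max_{u\in U}\sH(x,p,u,t).
\end{equation}

\begin{definition}
A control $u(\cdot)$, ordinary or relaxed, is called an extremal under the data $(x^0,\tau)$ if the solution of
\begin{equation}\label{ham}
\dot x=\sH_p(x,p,u,t),\quad \dot p=-\sH_x(x,p,u,t),\quad x(\tau)=x^0,\quad p(T)=0
\end{equation}
satisfies the Pontryagin maximum condition $\sH(x,p,u,t)=H(x,p,t)$ a.e.
\end{definition}

The value function $V(z)=\inf_uJ(z,u)$ is the viscosity solution of the Hamilton-Jacobi-Bellman equation
\begin{equation}\label{hjb}
v_\tau-H(x,-v_x,\tau)=0,\qquad v(x,T)=0 .
\end{equation}
Rozonoer calls a continuous function vanishing at $\tau=T$ an extended solution of \eqref{hjb} if, at every point, the equation holds for at least one choice of partial supergradients in $x$ and in $\tau$. His second hypothesis says that dynamic programming and the maximum principle succeed on the same problems.

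\vskip 2mm
\noindent{\bf Hypothesis 2} {\it Solvability of \eqref{hjb} in the extended sense is equivalent to the existence, under all initial data, of exactly one control satisfying the Pontryagin maximum condition.}
\vskip 2mm

H. Wu \cite{W} proved that $V$ is always an extended solution when the data are regular and $U$ is compact, and he refuted Hypothesis 2 by problems with many optimal controls. The question behind the hypothesis remains. Which property of \eqref{hjb} expresses that local methods, such as the maximum principle, lead to the global optimum?

For a smooth Hamiltonian with a complete flow, the answer is due to Byrnes and Frankowska \cite{BF} and to Caroff and Frankowska \cite{CaF}: the characteristics do not cross exactly when $V\in C^1$. Wu applied this kind of theory to the third hypothesis and left nonsmooth Hamiltonians open. These arise in bang-bang and singular problems. For them, differentiability of $V$ is neither necessary nor sufficient for all extremals to be optimal (Examples \ref{ex2} and \ref{ex4}). The available general results place the costate of an optimal control in a generalized differential of $V$ \cite{CV,Z,CF,CFS}, treat solutions that are viscosity solutions in both directions of time \cite{BCJS,MP}, or estimate the singular set of $V$ \cite{AAC,ACS,AC}. Under a single initial datum, even a unique ordinary extremal may fail to be optimal \cite[Example 3.2]{CDZ}.

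We answer the question through the topology of the sublevel sets
\[
\cU^c(z)=\{u\in\cU(\tau)\mid J(z,u)<c\},
\]
taken with the $L^1$ metric. Let $\Sigma\subset\R^{n+1}$ be the set of shocks, that is, of points at which the equation fails for some supergradient of $V$. Under (A), its Hausdorff codimension $d$ is one of $1,\dots,n$, or $\infty$ when $\Sigma=\emptyset$. Our main result (Theorem \ref{main}) is that, for every $k\ge1$,
\[
d>k\quad\Longleftrightarrow\quad\text{every nonempty }\cU^c(z)\text{ is }(k-1)\text{-connected, for all }z.
\]
The same number $d$ decides when almost optimal controls can be chosen continuously in the data, and when all supergradients of $V$ come from costates. In particular, some sublevel set has a component on which the cost stays away from the optimal value if and only if $d=1$. If $d<\infty$, there are nonoptimal relaxed extremals under an open set of data. If $d=\infty$, all nonempty sets $\cU^c(z)$ are contractible, and $H$ is a limit of Hamiltonians of problems with unique extremals.

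We know of no earlier equivalence of this kind for control problems. Its closest analogues are the Morse theory of geodesics \cite{Mi}, which needs smoothness, and Vlasov's theorems on sets whose nearest-point sets are all connected or all acyclic \cite{V}. Connectedness of sublevel sets for functions all of whose stationary points are optimal is studied in \cite{TSH}.

The plan is the following. Section 2 defines the shocks and gives three examples. Section 3 bounds the barriers of the cost functional by the strength of the shocks and proves the equivalence above. Section 4 derives the corrected form of Hypothesis 2, and Section 5 concludes.

\section{On the extended solution and the shocks}

\subsection{On relaxed controls and the value function}

Put $N=n+1$, $Q=\R^n\times[t_0,T]$ and $\Omega=\R^n\times(t_0,T)$. We write $\Lambda^s$ for the $s$-dimensional Hausdorff measure, $\pi_L$ for the orthogonal projection onto a subspace $L$, and $S^j$ for the sphere bounding the closed unit ball $B^{j+1}$. Maps are understood to be continuous. A nonempty space is $(k-1)$-connected if every map of $S^j$ into it, $0\le j\le k-1$, extends to $B^{j+1}$.

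A relaxed control is a measurable function $\mu$ from $[\tau,T]$ to the probability measures on $U$. A measure in place of the argument $u$ means that the function is averaged. We use the following standard facts \cite{Wa,G}. With the weak$^*$ topology, the relaxed controls form a compact, convex, metrizable set $\cR(\tau)$, which induces the $L^1$ topology on $\cU(\tau)$. Elements of $\cR=\cR(t_0)$ and $\cU=\cU(t_0)$ act on $[\tau,T]$ by restriction. The solution of \eqref{ham} and the cost depend continuously on $(z,\mu)\in Q\times\cR$, and
\[
V(z)=\min_{\mu\in\cR}J(z,\mu),\qquad J_x(z,\mu)=-p(\tau).
\]
If $(x_\lambda,p_\lambda)$ corresponds to $\mu+\lambda(\nu-\mu)$, where $0\le\lambda\le1$, then
\begin{equation}\label{der}
\frac{d}{d\lambda}J(z,\mu+\lambda(\nu-\mu))=\int_\tau^T[\sH(x_\lambda,p_\lambda,\mu,t)-\sH(x_\lambda,p_\lambda,\nu,t)]\,dt,
\end{equation}
and this expression is continuous in $(\lambda,\mu,\nu)$. We denote the excess cost by
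\[
\Delta(z,\mu)=J(z,\mu)-V(z),
\]
and the compact set of optimal relaxed controls by $\cO(z)\subset\cR(\tau)$. By \eqref{der}, its elements are extremals.

The next lemma is a parametric form of Gamkrelidze's approximation lemma \cite{G}.

\begin{lemma}\label{chat}
There is a homotopy $h_\lambda:\cR(\tau)\to\cR(\tau)$, $0\le\lambda\le1$, such that $h_0$ is the identity and $h_\lambda$ takes values in $\cU(\tau)$ for $\lambda>0$. For every open $G\subset\cR(\tau)$, the inclusion $G\cap\cU(\tau)\to G$ is a homotopy equivalence.
\end{lemma}

\begin{proof}
For $i\ge1$, take points $u_1,\dots,u_l\in U$ and a partition of unity $\varphi_1,\dots,\varphi_l$ on $U$, with $\varphi_j$ supported within $1/i$ of $u_j$. Divide $[\tau,T]$ into $i$ equal intervals. On each such interval $I$, let $c_i(\mu)$ take the values $u_1,\dots,u_l$ in succession, for the times $\int_I\varphi_j(\mu(t))\,dt$. Then $c_i:\cR(\tau)\to\cU(\tau)$ is continuous. For every continuous $\psi$,
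\[
\int_\tau^s[\psi(c_i(\mu)(t),t)-\psi(\mu(t),t)]\,dt\to0\qquad\text{uniformly in }(\mu,s).
\]
As $\lambda$ goes from $1/i$ to $1/(i+1)$, let $s$ go from $\tau$ to $T$, and let $h_\lambda(\mu)$ equal $c_{i+1}(\mu)$ on $[\tau,s]$ and $c_i(\mu)$ on $(s,T]$. Then $h_\lambda$ tends uniformly to the identity as $\lambda\to0$.

A partition of unity on $G$ gives a continuous $\lambda(\mu)>0$ such that $h_\lambda(\mu)\in G$ for all $\lambda\le\lambda(\mu)$. The map $\mu\mapsto h_{\lambda(\mu)}(\mu)$ is a homotopy inverse of the inclusion.
\end{proof}

The superdifferential $\partial_+v(z)$ consists of the $\zeta\in\R^N$ for which $v(z')\le v(z)+\la\zeta,z'-z\ra+o(\|z'-z\|)$. After the substitution $t=\tau+s(T-\tau)$, the function $V$ is the minimum, over the compact set of relaxed controls on $[0,1]$, of a function whose gradient in $z$ is jointly continuous. Hence $V$ is locally Lipschitz on $Q$ and locally semiconcave on $\Omega$ (see \cite[Section 3.4]{CS}; compare \cite[Section 2]{W}).

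We need three properties of a locally semiconcave function $v$ on an open subset of $\R^N$; see \cite[Chapters 3 and 4]{CS} and \cite{AAC}.
\begin{description}
\item[(S1)] The sets $\partial_+v(z)$ are nonempty, compact and convex, and depend upper semicontinuously on $z$. On every compact convex set there is a modulus $\omega$ such that
\[
v(z')\le v(z)+\la\zeta,z'-z\ra+\|z'-z\|\,\omega(\|z'-z\|),\qquad\zeta\in\partial_+v(z).
\]
\item[(S2)] As $r\downarrow0$, the quotient $[v(z+ry)-v(z)]/r$ tends to $\min\{\la\zeta,y\ra\mid\zeta\in\partial_+v(z)\}$, locally uniformly in $y$. Hence, by separation, every supergradient at $z$ of the restriction of $v$ to $z+L$ belongs to $\pi_L\partial_+v(z)$.
\item[(S3)] The set $\{z\mid\dim\partial_+v(z)\ge j\}$ has Hausdorff dimension at most $N-j$.
\end{description}

\subsection{On the concept of shock}

For $z=(x,\tau)$ and $\zeta=(\xi,q)\in\R^n\times\R$, put
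\[
E(z,\zeta)=q-H(x,-\xi,\tau)=\min_{u\in U}\{q+\la\xi,f(x,u,\tau)\ra+F(x,u,\tau)\}.
\]
This function is continuous, and concave in $\zeta$. With $p$ from \eqref{ham}, put also
\[
\Xi(z,\mu)=\big(-p(\tau),\,H(x,p(\tau),\tau)\big).
\]
Then $\Xi$ is continuous, and $E(z,\Xi(z,\mu))=0$ for all $\mu$.

\begin{definition}
The strength of the shock at $z\in\Omega$ is
\[
\sigma(z)=\max\{E(z,\zeta)\mid\zeta\in\partial_+V(z)\}.
\]
The set of shocks is $\Sigma=\{z\in\Omega\mid\sigma(z)>0\}$. We put
\[
d=\min_{z\in\Sigma}\dim\partial_+V(z),\qquad\text{with }d=\infty\text{ if }\Sigma=\emptyset .
\]
\end{definition}

The following facts are known \cite{Z,CF}. We recall their short proofs.

\begin{lemma}\label{sens}
\begin{description}
\item[(a)] $E(z,\zeta)\ge0$ for all $z\in\Omega$ and $\zeta\in\partial_+V(z)$.
\item[(b)] If $x(\cdot)$ is an optimal relaxed trajectory on $[\tau,T]$, then $(x(s),s)\notin\Sigma$ for $\tau<s<T$.
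\item[(c)] If $z\in\Omega$ and $\mu\in\cO(z)$, then $\Xi(z,\mu)\in\partial_+V(z)$.
\end{description}
\end{lemma}

\begin{proof}
For a constant control $u$, the inequality $V(z)\le\int_\tau^{\tau+h}F\,dt+V(x(\tau+h),\tau+h)$ gives $q+\la\xi,f\ra+F\ge0$ as $h\downarrow0$. This is (a).

Along an optimal trajectory, $\int_{s-h}^sF\,dt=V(x(s-h),s-h)-V(x(s),s)$. So for $\zeta\in\partial_+V(x(s),s)$,
\[
\int_{s-h}^sE((x(t),t),\zeta)\,dt\le\int_{s-h}^s(q+\la\xi,f\ra+F)\,dt\le o(h),
\]
which gives (b).

For (c), note that $V(\cdot,s)\le J((\cdot,s),\mu)$ with equality at $x(s)$. Thus $-p(s)$ is a supergradient of $V(\cdot,s)$ at $x(s)$, and by (S2) we have $(-p(s),q)\in\partial_+V(x(s),s)$ for some $q$. By (a) and (b), $q=H(x(s),p(s),s)$. Let $s\downarrow\tau$ and use (S1).
\end{proof}

By (c), $E(z,\cdot)$ has a zero in $\partial_+V(z)$ at every $z\in\Omega$. In particular $d\ge1$. It also follows that a requirement on one supergradient cannot distinguish between problems. We therefore impose the equation on all of them.

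\begin{definition}
A continuous function $v$ on $Q$ with $v(\cdot,T)=0$ is a full extended solution of \eqref{hjb} if, at every $z\in\Omega$, the set $\partial_+v(z)$ is nonempty and $E(z,\cdot)$ vanishes on it.
\end{definition}

\begin{proposition}\label{full}
A full extended solution exists if and only if $\Sigma=\emptyset$, and then it equals $V$.
\end{proposition}

\begin{proof}
If $\Sigma=\emptyset$, then $V$ is such a solution by (S1) and Lemma \ref{sens}(a). Conversely, a full extended solution is differentiable wherever it has a subgradient, so it is a viscosity solution. Under (A), $V$ is the only continuous viscosity solution (\cite{I}, \cite[Section III.3]{BC}).
\end{proof}

In the language of \cite{BC,MP}, $\Sigma=\emptyset$ means that $V$ is a bilateral solution. If $H$ is strictly convex in $p$, then $\Sigma$ is just the set where $V$ is not differentiable.

\subsection{Three examples}

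\begin{example}\label{ex1}
Let $\dot x=u$ with $\|u\|\le1$ in $\R^n$. Let $1\le l\le n$, let a prime denote the first $l$ coordinates, and take $F=-2\la x',u'\ra$. With $s=T-\tau$,
\[
J=\|x'(\tau)\|^2-\|x'(T)\|^2,\qquad V=-2s\|x'\|-s^2 .
\]
Where $x'=0$, we have $\partial_+V=\{(\xi',0,2s)\mid\|\xi'\|\le2s\}$ and $E=2s-\|\xi'\|$ on this set. Hence $\Sigma=\{x'=0\}$, $\sigma=2s$ on $\Sigma$, and $d=l$.
\end{example}

\begin{example}\label{ex2}
Let $n=1$, $\dot x=0$, $U=[-1,1]$ and $F=xu$. All extremals are optimal. The function $V=-(T-\tau)|x|$ is not differentiable at $x=0$, but $\Sigma=\emptyset$.
\end{example}

\begin{example}\label{ex3}
Let $\dot x=u\in[-1,1]$ and $F=g_x(x)u$, where $g\ge0$ is smooth and positive exactly on $(-1,1)$. For $T-\tau>1$ we have $V=-g$, and yet $\cO(0,\tau)$ is disconnected. Thus optimal trajectories can branch where $V$ is smooth, and moving a family of data off $\Sigma$ does not produce a continuous family of almost optimal controls. For this reason we shall select supergradients rather than optimal controls.
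\end{example}

\section{On the sublevel sets of the cost functional}

\subsection{Some Preparations}

Let $k\ge1$ be an integer and let $a:Q\to[0,\infty)$ be continuous. Consider the condition
\begin{description}
\item[(C$_k$)] The set $\Sigma_a=\{z\in\Omega\mid\sigma(z)>a(z)\}$ satisfies $\Lambda^{N-k}(\Sigma_a)=0$. For $k\ge N$ this means that $\Sigma_a=\emptyset$.
\end{description}
We shall show that under (C$_k$) the sets
\begin{equation}\label{Z}
Z(z)=\{\zeta\in\partial_+V(z)\mid E(z,\zeta)\le a(z)\}
\end{equation}
admit continuous approximate selections over $k$-dimensional families, although they need not be convex.

For a nonempty compact convex $K\subset\R^N$, put $w(y)=\min_{\zeta\in K}\la\zeta,y\ra$, and let $K(y)$ be the set of minimizers. Then $w$ is concave, $K(y)=\partial_+w(y)$ and $K(0)=K$.

The first lemma uses a slicing argument in the spirit of the propagation theorems of \cite{ACS,AC}.

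\begin{lemma}\label{faces}
Assume {\rm(C$_k$)}. Let $z_0\in\Omega$, $K=\partial_+V(z_0)$ and $y\in\R^N$. If $\dim K(y)\le k$, then $K(y)\subset Z(z_0)$.
\end{lemma}

\begin{proof}
Suppose not. Then some $\zeta_0$ in the relative interior of $K(y)$ satisfies $E(z_0,\zeta_0)>a(z_0)$. Let $L$ be the subspace spanned by $K(y)-\zeta_0$, and let $e=\dim L\le k$. There is $c>0$ with $\zeta_0-c\theta\in K(y)$ for all unit vectors $\theta\in L$. Therefore
\begin{equation}\label{strict}
w(y+l)-\la\zeta_0,l\ra\le w(y)-c\|l\|,\qquad l\in L .
\end{equation}
Put $w_r(\cdot)=[V(z_0+r\,\cdot)-V(z_0)]/r$. For small $r>0$ and small $b\in L^\perp$, let $l=l(r,b)$ maximize $w_r(y+b+l)-\la\zeta_0,l\ra$ over the closed unit ball of $L$. By (S2) and \eqref{strict}, $l(r,b)\to0$ as $(r,b)\to0$, so the maximum is interior. By (S2) again, at the point
\[
z(r,b)=z_0+r\,(y+b+l(r,b))
\]
there is a supergradient $\zeta(r,b)$ of $V$ with $\pi_L\zeta(r,b)=\pi_L\zeta_0$.

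Every limit point $\bar\zeta$ of $\zeta(r,b)$ as $(r,b)\to0$ lies in $K$. Apply (S1) with $z=z(r,b)$ and $z'=z_0$, divide by $r$, and pass to the limit. This gives $\la\bar\zeta,y\ra\le w(y)$, so $\bar\zeta\in K(y)$. Since $\pi_L$ is injective on $K(y)$, we get $\bar\zeta=\zeta_0$.

Consequently $z(r,b)\in\Sigma_a$ for all small $(r,b)$. Fixing $r$ and varying $b$, we see that $\pi_{L^\perp}\Sigma_a$ contains a ball of $L^\perp$. Hence $\Lambda^{N-e}(\Sigma_a)>0$, which contradicts (C$_k$).
\end{proof}

A nonempty compact set $Z\subset\R^N$ has the property $UV^{k-1}$ if every open $G\supset Z$ contains an open $G'\supset Z$ such that each map $S^j\to G'$, $0\le j\le k-1$, extends to a map $B^{j+1}\to G$.

The next lemma is the geometric core of the paper. Its case $k=1$ is related to the connectedness of the one-skeleton of a convex body, proved by Larman and Rogers \cite{LR}.

\begin{lemma}\label{convex}
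Let $K\subset\R^N$ be nonempty, compact and convex, let $g:\R^N\to\R$ be concave, and put $Z=K\cap\{g\le0\}$. Suppose that $K(y)\subset Z$ whenever $\dim K(y)\le k$. Then $Z$ is nonempty and has the property $UV^{k-1}$.
\end{lemma}

\begin{proof}
The set $K(y)$ is a point for almost every $y$, so $Z\ne\emptyset$. If $Z=K$, convex neighbourhoods prove the claim. Otherwise $k<N$, and we fix $\zeta_*\in K$ with $g(\zeta_*)>0$. Given an open $G\supset Z$, choose $\eps>0$ such that
\[
4\eps<g(\zeta_*),\qquad K_\eps:=K\cap\{g\le4\eps\}\subset G .
\]
If $G'$ is small enough, the segments to the nearest points of $K$ deform $G'$, inside $G$, into $K\cap\{g<\eps\}$. So it suffices to show that a map $\gamma:S^j\to K\cap\{g<\eps\}$, $j\le k-1$, is null-homotopic in $K_\eps$.

{\it Step 1.} Mollify $g$ and subtract $\delta\|\zeta\|^2$ with a small $\delta>0$. We obtain a smooth function $\tilde g$ with Hessian at most $-2\delta I$ and with $|\tilde g-g|<\eps$ on $K$. Since $\tilde g(\gamma(\theta))<2\eps<\tilde g(\zeta_*)$, the segment from $\gamma(\theta)$ to $\zeta_*$ contains exactly one point where $\tilde g=2\eps$. This point depends continuously on $\theta$, and $g<3\eps$ on the part of the segment leading to it. After a homotopy in $K_\eps$, we may thus assume that $\tilde g\circ\gamma\equiv2\eps$.

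{\it Step 2.} Put
\[
K'=K\cap\{\tilde g\ge2\eps\},\qquad Y=\{y\mid\dim K(y)\ge k+1\}.
\]
Let $y\notin Y$, and let $\zeta$ minimize $\la\cdot,y\ra$ on $K'$. If $\tilde g(\zeta)>2\eps$, then $\zeta$ is a local, hence global, minimizer on $K$. This gives $\zeta\in K(y)\subset Z$, which is impossible because $g>\eps$ on $K'$. So the convex set of minimizers lies in a level set of the strictly concave function $\tilde g$, and it is a single point $\beta(y)$. By uniqueness and compactness, $\beta:\R^N\setminus Y\to K\cap\{\tilde g=2\eps\}\subset K_\eps$ is continuous.

{\it Step 3.} Put $y_0(\theta)=\nabla\tilde g(\gamma(\theta))$. For $y\notin Y$ we have $\tilde g(\beta(y))=\tilde g(\gamma(\theta))$ and $\la y,\beta(y)-\gamma(\theta)\ra\le0$. Strong concavity therefore gives
\[
\delta\|\beta(y)-\gamma(\theta)\|^2\le\la y_0(\theta),\beta(y)-\gamma(\theta)\ra\le\la y_0(\theta)-y,\beta(y)-\gamma(\theta)\ra,
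\]
and so
\begin{equation}\label{near}
\|\beta(y)-\gamma(\theta)\|\le\|y-y_0(\theta)\|/\delta .
\end{equation}
Take a Lipschitz map $y_1:B^{j+1}\to\R^N$ that is close to $y_0$ on $S^j$. By (S3), applied to $w$, the set $Y$ has Hausdorff dimension at most $N-k-1$. The set $Y-y_1(B^{j+1})$ is a Lipschitz image of $Y\times B^{j+1}$, so its dimension is at most $N-k+j<N$. After an arbitrarily small translation, $y_1$ therefore avoids $Y$.

Now $\beta\circ y_1$ maps $B^{j+1}$ into $K_\eps$. By \eqref{near}, its boundary values can be made as close to $\gamma$ as we wish. Since $g\circ\gamma<3\eps$, they are joined to $\gamma$ by segments in $K_\eps$.
\end{proof}

The third lemma is a known graph approximation theorem (see \cite{GGK}). We include a proof for completeness.

\begin{lemma}\label{graph}
Let $P$ be a compact polyhedron with $\dim P\le k$. Let $\theta\mapsto Z_\theta\subset\R^N$ be upper semicontinuous on $P$, with nonempty compact values having the property $UV^{k-1}$. Put
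\[
G(\theta,\rho)=\{\zeta\mid{\rm dist}(\zeta,Z_{\theta'})<\rho\text{ for some }\theta'\text{ with }\|\theta'-\theta\|<\rho\}.
\]
Then for every $\rho>0$ there is a map $\zeta:P\to\R^N$ with $\zeta(\theta)\in G(\theta,\rho)$ for all $\theta$.
\end{lemma}

\begin{proof}
Given $\rho$, each $\theta$ has a number $r_\theta\in(0,\rho)$ such that spheres of dimension at most $k-1$ in $G(\theta,2r_\theta)$ contract in the open $\rho$-neighbourhood of $Z_\theta$. Cover $P$ by finitely many balls with centres $\theta$ and radii $r_\theta$, and let $r(\rho)$ be the least of these radii. Then, for every $\theta\in P$, such spheres in $G(\theta,r(\rho))$ contract in $G(\theta,\rho)$.

Put $\rho_k=\rho/2$ and $\rho_j=r(\rho_{j+1})/2$ for $j<k$. Triangulate $P$ with mesh less than $\rho_0$. We define $\zeta$ on the successive skeleta so that each $j$-simplex is sent into $G(\theta,\rho_j)$ for one of its vertices $\theta$. At a vertex, take any point of $Z_\theta$. Once $\zeta$ is defined on the $j$-skeleton, the boundary of a $(j+1)$-simplex with a vertex $\theta$ is sent into $G(\theta,2\rho_j)$. So $\zeta$ extends over this simplex with values in $G(\theta,\rho_{j+1})$. In the end $\zeta(\theta)\in G(\theta,2\rho_k)$ for all $\theta$.
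\end{proof}

\subsection{Main Results}

We begin with the quantitative result. Put
\[
A(z)=\sup_{u\in\cU(\tau)}\int_\tau^Ta(x(t),t)\,dt,
\]
where $x(\cdot)$ is the trajectory of $u$ from $z$.

\begin{theorem}\label{barrier}
Assume {\rm(A)} and {\rm(C$_k$)}.
\begin{description}
\item[(a)] Let $P$ be a compact polyhedron with $\dim P\le k$, let $\theta\mapsto z(\theta)=(x^0(\theta),\tau(\theta))$ map $P$ into $Q$, and let $\eps>0$. There is a map $\nu:P\to\cU$ whose trajectories $x_\theta$ from $z(\theta)$ satisfy
\[
J(z(\theta),\nu(\theta))<V(z(\theta))+\int_{\tau(\theta)}^Ta(x_\theta(t),t)\,dt+\eps,\qquad\theta\in P.
\]
\item[(b)] For all initial data $z$, all $c\in\R$ and $0\le j\le k-1$, every map $S^j\to\cU^c(z)$ is null-homotopic in $\cU^{c+A(z)}(z)$.
\end{description}
\end{theorem}

\begin{proof}
(a) We use a sample-and-hold construction, as in \cite{CLSS}, and keep it continuous in $\theta$. Put $\Delta_a(z,\mu)=\Delta(z,\mu)-\int_\tau^Ta(x(t),t)\,dt$. This function is continuous on $Q\times\cR$ and vanishes for $\tau=T$. By Lemma \ref{chat}, it suffices to find $\nu$ with values in $\cR$.

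All trajectories under consideration stay in one closed ball $B$. Choose $\eta>0$ so small that the following holds for all states in $B$ and all $\mu$: moving the initial time by at most $\eta$ changes $\Delta_a$ by less than $\eps/3$. At the price of $\eps/3$, we may assume that $t_0+\eta\le\tau(\theta)\le T-\eta$. Also $|\Delta_a|<\eps/3$ when the initial time is $T-\eta$.

Let $C=B\times[t_0+\eta,T-\eta]$. Take a uniform grid $t_0+\eta=s_0<\dots<s_I=T-\eta$ of step $h$, and put $\tau_i(\theta)=\max\{s_i,\tau(\theta)\}$. We construct maps $z_i=(x_i,\tau_i):P\to C$, starting from $z_0(\theta)=z(\theta)$.

Suppose that $z_i$ is given. The sets $Z(z_i(\theta))$ of \eqref{Z} depend upper semicontinuously on $\theta$, and they have the property $UV^{k-1}$ by Lemmas \ref{faces} and \ref{convex}. Lemma \ref{graph} and the uniform continuity of $z_i$ give a map $\zeta_i=(\xi_i,q_i):P\to\R^N$ such that, for each $\theta$, there are $z'\in C$ and $\zeta'\in Z(z')$ with
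\begin{equation}\label{close}
\|z'-z_i(\theta)\|<h^2,\qquad\|\zeta'-\zeta_i(\theta)\|<h .
\end{equation}
The strict inequality
\begin{equation}\label{choice}
q_i+\la\xi_i,f(x_i,m_i,\tau_i)\ra+F(x_i,m_i,\tau_i)<E(z_i,\zeta_i)+h
\end{equation}
holds near any given $\theta$ with a constant $m_i\in U$. A partition of unity therefore gives probability measures $m_i(\theta)$, continuous in $\theta$, that satisfy it on all of $P$. Set $\nu(\theta)(t)=m_i(\theta)$ on $[s_i,s_{i+1})$, and let $z_{i+1}(\theta)$ be the point reached at the time $\tau_{i+1}(\theta)$. Outside $[s_0,s_I)$, let $\nu$ be a fixed element of $U$.

In the following estimates, the error terms as $h\to0$ depend only on bounds and moduli of continuity on fixed compact sets. They are thus uniform in $i$ and $\theta$. From \eqref{close}, (S1) and the Lipschitz continuity of $V$,
\begin{align*}
V(z_{i+1})&\le V(z')+\la\zeta',z_{i+1}-z'\ra+o(h)\\
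&\le V(z_i)+\la\zeta_i,z_{i+1}-z_i\ra+o(h).
\end{align*}
Also $E(z_i,\zeta_i)\le a(z_i)+o(1)$, by \eqref{close}. Together with \eqref{choice}, this gives
\begin{align*}
V(z_{i+1})-V(z_i)+\int_{\tau_i}^{\tau_{i+1}}(F-a)\,dt&\le(\tau_{i+1}-\tau_i)[E(z_i,\zeta_i)-a(z_i)]+o(h)\\
&\le o(h).
\end{align*}
The left-hand sides add up to $\Delta_a(z_0,\nu)-\Delta_a(z_I,\nu)$. There are $O(1/h)$ of them, so their sum is less than $\eps/3$ for small $h$. This proves (a).

(b) Let $\gamma:S^j\to\cU^c(z)$, and choose $\eps>0$ with $J(z,\gamma(\theta))\le c-\eps$ for all $\theta$. Regard $B^{j+1}$ as $S^j\times[\tau,T]$ with $S^j\times\{\tau\}$ collapsed to a point. Let $z(\theta,s)\in Q$ be the point reached from $z$ at the time $s$ under the control $\gamma(\theta)$. This defines a map $B^{j+1}\to Q$, and (a) gives corresponding controls $\nu(\theta,s)$.

Let $\Gamma(\theta,s)$ equal $\gamma(\theta)$ on $[\tau,s]$ and $\nu(\theta,s)$ on $(s,T]$. Then $\Gamma:B^{j+1}\to\cU(\tau)$ is continuous and equals $\gamma$ for $s=T$. Since $a\ge0$,
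\[
J(z,\Gamma(\theta,s))<\int_\tau^sF\,dt+V(z(\theta,s))+A(z)+\eps\le J(z,\gamma(\theta))+A(z)+\eps ,
\]
and the right-hand side is at most $c+A(z)$.
\end{proof}

\begin{remark}
The increment $A(z)$ cannot be reduced. In Example \ref{ex1}, take $a=2(T-t)$, so that $\Sigma_a=\emptyset$ and $A=s^2$. If $x'(\tau)=0$, the constant controls $(\theta,0)$ with $\theta\in S^{l-1}$ have cost $-s^2$. Every contraction of this sphere passes through a control with $x'(T)=0$, whose cost is $0$.
\end{remark}

From now on $a=0$. If $d<\infty$, then (S3), and Lemma \ref{faces} with $y=0$ and $k=d$, give
\begin{equation}\label{dim}
\dim_{\rm H}\Sigma=N-d,\qquad\Lambda^{N-d}(\Sigma)>0 .
\end{equation}
So $d$ is the codimension of $\Sigma$, a fact close to the results of \cite{ACS,AC}. It follows that (C$_k$) holds if and only if $k<d$.

To prove a converse of Theorem \ref{barrier}, we wrap a sphere of almost optimal controls around a supergradient that is not a costate.

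\begin{lemma}\label{degree}
Let $z_0\in\Omega$, $K=\partial_+V(z_0)$ and $1\le e=\dim K\le d$. Suppose that a point $\zeta_0$ in the relative interior of $K$ differs from $\Xi(z_0,\mu)$ for all $\mu\in\cO(z_0)$. Let $L$ be the span of $K-\zeta_0$, let $S^{e-1}$ be its unit sphere, and put
\[
\Psi(z,\mu)=\pi_L(\Xi(z,\mu)-\zeta_0).
\]
There is $\eps_0>0$ with the following property. For each $\eps\in(0,\eps_0]$ there are $r>0$ and a map $\nu:S^{e-1}\to\cU$ such that, whenever $\|z-z_0\|\le r$,
\begin{description}
\item[(a)] $\Psi(z,\mu)\ne0$ if $\Delta(z,\mu)\le\eps_0$;
\item[(b)] $\Delta(z,\nu(\theta))<\eps$ for all $\theta$;
\item[(c)] the map $\theta\mapsto\Psi(z,\nu(\theta))$ is homotopic to $\theta\mapsto-\theta$ in $L\setminus\{0\}$.
\end{description}
Moreover, the reduced \v Cech cohomology group $\check H^{e-1}(\cO(z_0);\mathbb Z)$ is nonzero.
\end{lemma}

\begin{proof}
By Lemma \ref{sens}(c), $\Psi(z_0,\cdot)$ has no zero on $\cO(z_0)$. Compactness of $\cR$ gives an $\eps_0$ for which (a) holds near $z_0$.

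Choose $c>0$ with $\zeta_0-c\theta\in K$ for all $\theta\in S^{e-1}$. For $\zeta\in\partial_+V(z_0+r\theta)$, add the inequalities (S1) at $z_0$ and at $z_0+r\theta$. This gives $\la\zeta-\zeta_0,\theta\ra\le-c+2\omega(r)$. Hence, for small $r$,
\begin{equation}\label{sign}
\la\Psi(z_0+r\theta,\mu),\theta\ra<0\qquad\text{whenever }\Delta(z_0+r\theta,\mu)=0 .
\end{equation}
Fix $r$ so small that, in addition, (a) holds in the closed ball of radius $r$ about $z_0$, and each $\Delta(\cdot,\mu)$ oscillates by less than $\eps/2$ in this ball. By compactness, the inequality in \eqref{sign} remains true for $\Delta(z_0+r\theta,\mu)<\eta$, with some $\eta\in(0,\eps/2)$.

Since $e-1<d$, Theorem \ref{barrier}(a) gives $\nu$ with $\Delta(z_0+r\theta,\nu(\theta))<\eta$; for $e=1$ this is trivial. Then (b) holds. The map $\theta\mapsto\Psi(z_0+r\theta,\nu(\theta))$ is joined to $\theta\mapsto-\theta$ by segments that avoid $0$. Moving its first argument along the segment from $z_0+r\theta$ to $z$, and using (a) and (b), we obtain (c).

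The open sets $G_\eps=\{\mu\mid\Delta(z_0,\mu)<\eps\}$ of relaxed controls form a base of neighbourhoods of $\cO(z_0)$, and they are absolute neighbourhood retracts \cite{Hu}. Hence \cite[Chapter 6]{Sp}
\begin{equation}\label{cech}
\check H^*(\cO(z_0))=\varinjlim_{\eps\to0}H^*(G_\eps).
\end{equation}
Pull back a generator of the reduced group $H^{e-1}(L\setminus\{0\})$ by $\Psi(z_0,\cdot)$. By (b) and (c), this class is nonzero on every $G_\eps$ with $\eps\le\eps_0$. So it is nonzero in the limit.
\end{proof}

\begin{theorem}\label{main}
Assume {\rm(A)}. Then $d\in\{1,\dots,n,\infty\}$, and \eqref{dim} holds if $d<\infty$. For every integer $k\ge1$, the following statements are equivalent.
\begin{description}
\item[(i)] $d>k$.
\item[(ii)] For every compact polyhedron $P$ with $\dim P\le k$, every map $z:P\to Q$ and every $\eps>0$, there is a map $\nu:P\to\cU$ with $\Delta(z(\theta),\nu(\theta))<\eps$ on $P$.
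\item[(iii)] For all initial data $z$ and all $c>V(z)$, the set $\cU^c(z)$ is $(k-1)$-connected.
\item[(iv)] For all initial data $z$, the reduced integral \v Cech cohomology of $\cO(z)$ vanishes in the degrees $0,\dots,k-1$.
\item[(v)] $\partial_+V(z)=\{\Xi(z,\mu)\mid\mu\in\cO(z)\}$ at every $z\in\Omega$ with $\dim\partial_+V(z)\le k$.
\end{description}
If they hold for $k=n$, then they hold for every $k$, and all nonempty sets $\cU^c(z)$ are contractible.
\end{theorem}

\begin{proof}
Theorem \ref{barrier}(a) gives (i)$\Rightarrow$(ii). The proof of Theorem \ref{barrier}(b) gives (ii)$\Rightarrow$(iii). Lemma \ref{chat}, the Hurewicz theorem and \eqref{cech}, which is valid under any initial data, give (iii)$\Rightarrow$(iv).

Suppose that $d<\infty$. Choose $z_0\in\Sigma$ with $\dim\partial_+V(z_0)=d$, and choose $\zeta_0$ in the relative interior of $\partial_+V(z_0)$ with $E(z_0,\zeta_0)>0$. Since $E(z_0,\Xi(z_0,\mu))=0$ for all $\mu$, Lemma \ref{degree} applies with $e=d$. It gives $\check H^{d-1}(\cO(z_0))\ne0$, which proves (iv)$\Rightarrow$(i).

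If $d=N$, then $L=\R^N$ and $\Psi(z_0,\cdot)$ omits the ray $\{(0,q)\mid q\ge0\}$, because $E(z_0,\zeta_0+(0,q))>0$ there. The complement of this ray is contractible, which contradicts Lemma \ref{degree}(c). Thus a finite $d$ is at most $n$.

Assume (i), and hence (iv), and let $e=\dim\partial_+V(z)\le k$. If $e=0$, the equality in (v) follows from Lemma \ref{sens}(c). If $e\ge1$, Lemma \ref{degree} and (iv) show that the compact subset $\Xi(z,\cO(z))$ of $\partial_+V(z)$ contains the relative interior of $\partial_+V(z)$. So (v) holds. Conversely, (v) gives $\sigma(z)=0$ wherever $\dim\partial_+V(z)\le k$, which is (i).

Finally, $d>n$ forces $d=\infty$. Then each nonempty $\cU^c(z)$ is path connected and all its homotopy groups vanish. By Lemma \ref{chat} it has the homotopy type of an absolute neighbourhood retract, so it is contractible \cite{Hu}.
\end{proof}

We call a path component of $\cU^c(z)$ a {\it trap} if the infimum of $J(z,\cdot)$ over it is greater than $V(z)$. A continuous descent that starts in a trap cannot approach the optimal value.

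\begin{corollary}\label{traps}
Assume {\rm(A)}. If $\Lambda^n(\Sigma)=0$, there are no traps under any initial data. If $\Lambda^n(\Sigma)>0$, there is a trap under every datum in some nonempty open set.
\end{corollary}

\begin{proof}
In the first case $d>1$, and Theorem \ref{main} applies with $k=1$. In the second case $d=1$. Apply Lemma \ref{degree} as in the preceding proof, with $\eps=\eps_0$ and $S^0=\{\theta,-\theta\}$. For $\|z-z_0\|<r$, the set
\[
\{u\in\cU(\tau)\mid\Delta(z,u)<\eps_0,\ \la\Psi(z,u),\theta\ra>0\}
\]
contains $\nu(-\theta)$ and is a union of path components of a sublevel set. If $z$ is also close to $z_0+r\theta$, then \eqref{sign} and compactness give $\la\Psi(z,\cdot),\theta\ra<0$ on $\cO(z)$. The closure of the above set in $\cR(\tau)$ then misses $\cO(z)$, so its path components are traps.
\end{proof}

\begin{remark}
The implication (iv)$\Rightarrow$(iii) passes from the global minimizers to all levels of the cost. For example, if the optimal relaxed control is unique under all initial data, then every nonempty $\cU^c(z)$ is contractible. When traps do exist, Theorem \ref{barrier} bounds their depth. If $\sigma\le a_0$ holds $\Lambda^n$-almost everywhere, then any control can be joined to an almost optimal one by a path on which the cost exceeds its initial value by at most $a_0(T-\tau)+\eps$.
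\end{remark}

\section{On Hypothesis 2}

\subsection{Some Preparations}

The following lemma is the usual minimax principle, adapted to relaxed controls.

\begin{lemma}\label{minimax}
Fix the initial data $z$ and write $J=J(z,\cdot)$. For a map $\gamma:S^j\to\cR(\tau)$, let $c$ be the infimum of $\max J\circ\Gamma$ over all its extensions $\Gamma:B^{j+1}\to\cR(\tau)$. If $c>\max J\circ\gamma$, then some relaxed extremal has cost $c$.
\end{lemma}

\begin{proof}
Let $D(\mu,\nu)$ be the derivative \eqref{der} at $\lambda=0$. The function
\[
\phi(\mu)=-\min_\nu D(\mu,\nu)=\int_\tau^T[H(x,p,t)-\sH(x,p,\mu,t)]\,dt
\]
is continuous and nonnegative, and it vanishes exactly at the extremals. Suppose that no extremal has cost $c$. Then there are $\alpha>0$ and $0<\beta<c-\max J\circ\gamma$ such that $\phi\ge3\alpha$ wherever $|J-c|\le\beta$.

Since $D$ is continuous, and affine in $\nu$, a partition of unity gives a map $\mu\mapsto\nu(\mu)$ with $D(\mu,\nu(\mu))<\alpha-\phi(\mu)$. By the uniform continuity of \eqref{der}, there is $\lambda_0\in(0,1]$ such that
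\[
J(\mu+\lambda(\nu(\mu)-\mu))\le J(\mu)-\alpha\lambda\qquad\text{if }|J(\mu)-c|\le\beta,\ 0\le\lambda\le\lambda_0 .
\]
Let $\chi:\R\to[0,1]$ be continuous, equal to $0$ below $c-\beta$ and to $1$ above $c-\beta/2$. Take an extension $\Gamma$ with $\max J\circ\Gamma<c+\min\{\beta,\alpha\lambda_0\}$, and compose it with the map $\mu\mapsto\mu+\lambda_0\chi(J(\mu))(\nu(\mu)-\mu)$. The result is an extension of $\gamma$ on which $J<c$, a contradiction.
\end{proof}

\subsection{Main Results}

\begin{theorem}\label{spurious}
Assume {\rm(A)}. If $\Sigma\ne\emptyset$, there are $\eps_0>0$ and a nonempty open set of initial data $z$, under each of which some relaxed extremal has cost at least $V(z)+\eps_0$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{degree} with $\eps=\eps_0$ at a shock $z_0$ with $\dim\partial_+V(z_0)=d$, as in the proof of Theorem \ref{main}. For $\|z-z_0\|<r$, the sphere $\nu$ lies in $\{\Delta(z,\cdot)<\eps_0\}$. By parts (a) and (c) of that lemma, it has no extension to the ball with values in $\{\Delta(z,\cdot)\le\eps_0\}$. Now use Lemma \ref{minimax}.
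\end{proof}

\begin{remark}
If $U$ is convex, $f$ is affine in $u$ and $F$ is convex in $u$, this extremal can be taken to be an ordinary control. Indeed, let $\bar u(t)$ be the barycentre of $\mu(t)$. Then $F(\cdot,\bar u(t),t)\le F(\cdot,\mu(t),t)$, and the maximum condition forces equality at $x(t)$. So the gradients agree there as well, and $\bar u$ is an extremal with the same state, costate and cost.
\end{remark}

We can now give the corrected form of Hypothesis 2. Its last assertion uses the following condition, which replaces the completeness assumption of \cite{W}.
\begin{description}
\item[(B)] For each $\tau$, any two relaxed extremals on $[\tau,T]$ with the same terminal state have the same state and costate on $[\tau,T]$.
\end{description}
This holds, for example, if $H$ has a gradient in $(x,p)$ that is locally Lipschitz uniformly in $t$, since the extremals then solve the Hamiltonian system of $H$.

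\begin{theorem}\label{hyp}
Under {\rm(A)}, the following statements are equivalent.
\begin{description}
\item[(a)] The equation \eqref{hjb} has a full extended solution.
\item[(b)] There are problems $(U_j,f_j,F_j)$ satisfying {\rm(A)} with the same $M$, whose Hamiltonians $H_j$ converge to $H$ locally uniformly, and each of which has exactly one relaxed extremal under all initial data.
\item[(c)] Under all initial data, every nonempty set $\cU^c(z)$ is contractible.
\item[(d)] Every point of $Q$ lies on an optimal relaxed trajectory that starts at the time $t_0$.
\end{description}
The problems in {\rm(b)} can be chosen so that their extremals are ordinary controls. Moreover, the statement
\begin{description}
\item[(e)] Under all initial data, every relaxed extremal is optimal
\end{description}
implies {\rm(a)--(d)}, and it is equivalent to them if {\rm(B)} holds.
\end{theorem}

\begin{proof}
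Proposition \ref{full} and Theorem \ref{main} give (a)$\Leftrightarrow$(c). Lemma \ref{sens}(b) gives (d)$\Rightarrow$(a), and Theorem \ref{spurious} gives (e)$\Rightarrow$(a).

\vskip 1mm
(a)$\Rightarrow$(d). Fix $(y,s)\in Q$. By the linear growth of $f$, there is a closed ball $B$ about $y$ such that no trajectory starting on $\partial B$ at the time $t_0$ ever reaches $y$. Theorem \ref{main}(ii) gives $\eps$-optimal controls that depend continuously on the data in $B\times\{t_0\}$. The states they produce at the times $t\in[t_0,s]$ define a homotopy that starts from the identity of $B$ and omits $y$ on $\partial B$. By the Brouwer degree, one of these trajectories passes through $(y,s)$. Let $\eps\to0$ and use the compactness of $B\times\cR$.

\vskip 1mm
(d) and (B) imply (e). Any extremal has the same terminal state as some optimal trajectory starting at $t_0$. By (B), it has the same state and costate as the tail of that trajectory. The two costs are equal, because $F=\la p,\dot x\ra-H(x,p,t)$ along an extremal.

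\vskip 1mm
(a)$\Rightarrow$(b). We first find smooth functions $W^j$ on $Q$, with locally bounded gradients uniformly in $j$, such that
\begin{equation}\label{smooth}
W^j(\cdot,T)=0,\qquad E(z,\nabla W^j(z))\to0\quad\text{locally uniformly on }Q .
\end{equation}
Let $V^r$ be the mollification of $V$ at the scale $r$. If $z_r\to z\in\Omega$ as $r\to0$, then by (S1) all limit points of $\nabla V^r(z_r)$ lie in $\partial_+V(z)$, where $E(z,\cdot)$ vanishes. So for large $j$ we can choose $r_j<1/(2j)$ with
\[
|E(z,\nabla V^{r_j}(z))|<1/j\qquad\text{for }\|x\|\le j,\quad t_0+1/j\le\tau\le T-1/j .
\]
Let $\alpha_j$ be the increasing affine map of $[t_0,T]$ onto $[t_0+1/j,T-1/j]$, and put
\[
W^j(x,t)=V^{r_j}(x,\alpha_j(t))-V^{r_j}(x,T-1/j).
\]
Since $V$ is locally Lipschitz on $Q$, and the local Lipschitz constants of $V(\cdot,t)$ are $O(T-t)$, these functions satisfy \eqref{smooth}.

Fix $j$ and write $W=W^j$. Take a $1/j$-dense set $\{u_1,\dots,u_l\}\subset U$. Write $f^i=f(x,u_i,t)$ and $F^i=F(x,u_i,t)$, and put
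\[
g^i=W_t+\la W_x,f^i\ra+F^i,\qquad g=(g^1,\dots,g^l).
\]
Let $U_j$ be the simplex of probability vectors $\lambda\in\R^l$, and let $\Pi$ be the nearest-point projection onto it. Define
\begin{gather*}
e_j(x,t)=\min_{\lambda\in U_j}\Big\{\la\lambda,g(x,t)\ra+\frac{\|\lambda\|^2}{2j}\Big\},\\
f_j(x,\lambda,t)=\sum_i\lambda_if^i,\qquad F_j(x,\lambda,t)=\sum_i\lambda_iF^i+\frac{\|\lambda\|^2}{2j}-e_j(x,t).
\end{gather*}
The minimum is attained only at $\kappa(x,t)=\Pi(-jg(x,t))$, which is locally Lipschitz. Hence $e_j\in C^1$, with $\nabla e_j=\sum_i\kappa_i\nabla g^i$, and the new problem satisfies (A). By \eqref{smooth}, $e_j\to0$ locally uniformly, and therefore $H_j\to H$ locally uniformly.

Let $(x,p)$ belong to a relaxed extremal of the new problem, and put $y(t)=p(t)+W_x(x(t),t)$. Up to terms independent of $\lambda$, the control Hamiltonian equals
\[
\sum_i\lambda_i(\la y,f^i\ra-g^i)-\frac{\|\lambda\|^2}{2j}.
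\]
Its only maximizer is the image under $\Pi$ of the vector with the entries $j(\la y,f^i\ra-g^i)$. So the extremal is an ordinary control $\lambda(t)$, and $\|\lambda(t)-\kappa(x(t),t)\|\le C\|y(t)\|$. Differentiating $y$, we find
\[
\dot y=-\sum_i\lambda_i(f^i_x)^Ty+\sum_i(\lambda_i-\kappa_i)\,g^i_x,\qquad y(T)=0 .
\]
Gronwall's inequality gives $y\equiv0$. Thus $\lambda(t)=\kappa(x(t),t)$, and this locally Lipschitz feedback determines the extremal uniquely. An extremal exists because an optimal relaxed control does.

\vskip 1mm
(b)$\Rightarrow$(a). Let $V_j$ and $E_j$ belong to the $j$th problem. Its unique extremals are optimal, so it has no shocks by Theorem \ref{spurious}.

We check that $V_j\to V$ locally uniformly. The trajectories of all these problems from a bounded set of data stay in one compact set. On this set, $|E_j(z,\zeta)-E(z,\zeta)|\le\eps_j\to0$ for $\zeta\in\partial_+V(z)$. Along any trajectory of the $j$th problem, (S2) and Lemma \ref{sens}(a) give
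\[
\frac{d}{dt}V(x(t),t)+F_j\ge\min_{\zeta\in\partial_+V(x(t),t)}E_j((x(t),t),\zeta)\ge-\eps_j\qquad\text{a.e.}
\]
Hence $V_j\ge V-\eps_j(T-t_0)$. For the opposite bound, repeat the construction in the proof of Theorem \ref{barrier}(a) with $P$ a point, with the same $V$, and with $(f_j,F_j,E_j,\eps_j)$ in place of $(f,F,E,a)$. At each step take for $\zeta_i$ a zero of $E(z_i,\cdot)$ in $\partial_+V(z_i)$, so that $E_j(z_i,\zeta_i)\le\eps_j$. This gives $V_j\le V+\eps_j(T-t_0)$.

By the locally uniform convergence, each $\zeta\in\partial_+V(z)$ is a limit of supergradients $\zeta_j\in\partial_+V_j(z_j)$ with $z_j\to z$ \cite[Section II.2]{BC}. Since $E_j(z_j,\zeta_j)=0$, we get $E(z,\zeta)=0$. Thus $\Sigma=\emptyset$.
\end{proof}

\subsection{An example for Hypothesis 2}

In the counterexamples of \cite{W}, the additional extremals exhibited are optimal. One might therefore hope that (a) always implies (e), but it does not.

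\begin{example}\label{ex4}
Let $n=1$, $\dot x=u\in[0,1]$ and $F=ux^2$, so that $V\equiv0$. For $\tau-T<x^0<0$, take $u=1$ until the state reaches $0$, and $u=0$ afterwards. The costate is $p=x^2$, so $\sH=u(p-x^2)$ vanishes for every value of $u$. This control is an extremal, and its cost is $|x^0|^3/3>0$. Hence neither the passage to the limit in (b) nor the condition (B) can be omitted from Theorem \ref{hyp}.
\end{example}

\section{The conclusions}

Under (A), the codimension of the shocks of the Hamilton-Jacobi-Bellman equation determines how highly connected the sublevel sets of the cost functional are under all initial data. Hypothesis 2 becomes true when the equation is imposed on all supergradients, relaxed extremals are counted, and the problems with unique extremals are replaced by their limits.

The compactness of $U$ and the free endpoint are used throughout, and the nonoptimal extremals of Theorem \ref{spurious} are in general relaxed. Unbounded control domains and terminal constraints, for which $V$ may be discontinuous, are not treated here.

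\end{document}
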